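# On the Optimal Error of Empirical Rewards in Markov Decision Processes: An Inverse Ackermann Hierarchy

Claude

*Autonomous unpublished manuscript*

We consider the problem of steering the empirical reward vector of a finite, weakly communicating Markov decision process to a feasible target at a known time $t$. Rewards are deterministic functions of the transitions. For every $d\ge2$, we construct a process with $6(d+1)$ states and $(3d+4)$-dimensional rewards in which the least expected $\ell_1$ error is $(\lambda_d(t)+O(1))/t$. Here $\lambda_2=\log^*$, $\lambda_3=\log^{**},\dots$ are the levels of the inverse Ackermann hierarchy. We also show that whenever the probability of an error $\varepsilon$ can be bounded by $e^{-c\varepsilon t}$ times a subexponential function of $t$, a polynomial prefactor suffices. A polynomial prefactor is sometimes necessary, but a constant suffices in the unichain case. The hierarchy also appears in the time needed to observe each of several state labels $k$ times.

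*Key words:* Markov decision processes; empirical rewards; large deviations; lower bounds; inverse Ackermann hierarchy

## 1. Introduction.

We consider a finite, weakly communicating Markov decision process (MDP) with deterministic vector-valued rewards. We ask how close the empirical average reward $\widehat m_t$ can be brought to a feasible target $m$. Theorem 4.1 of Mannor and Tsitsiklis [10], followed by a linear map, gives a policy with

$$\mathbf P(|\widehat m_t-m|\ge\varepsilon)\le c_0e^{-c_1\varepsilon^2t},\tag{1}$$

where $|\cdot|$ is the $\ell_1$ norm. The cumulative error $D_t=t|\widehat m_t-m|$ can therefore be kept to order $\sqrt t$. The optimization of such bounds is left open in [10]. In many MDPs, a controller who knows $t$ can do much better by cancelling the noise it has observed. We study the error that remains in that case.

Our main result is that this error can be unbounded and yet grow as slowly as any fixed level of the inverse Ackermann hierarchy. For every $d\ge2$, we exhibit a communicating MDP and a target with two properties. For each $t$, some policy has

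$$\mathbf P(D_t\ge\lambda_d(t)+x)\le c_0e^{-c_1x},\qquad\forall\,x\ge0,$$

whereas every policy has

$$\mathbf P(D_t\le\lambda_d(t)-x)\le c_0e^{-c_1x},\qquad\forall\,x\ge0.$$

The optimal error is thus located within an additive constant. In these MDPs, the $\varepsilon^2$ in (1) can be replaced by $\varepsilon$, but only with a prefactor such as $\exp(c\log^*t)$, which cannot be removed.

We also determine how large such a prefactor can be. For policies that know $t$, an exponent linear in $\varepsilon$ either requires a prefactor exponential in $t$ or can be had with a polynomial one. An example shows that the polynomial cannot be replaced by $t^{o(1)}$. For unichain MDPs, and for the state-action-state frequency vector itself, a constant prefactor suffices in the second case. The hierarchy therefore needs both of the features that [10] allows: multichain structure, and rewards that aggregate the frequencies.

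One motivation is the comparison of finite-horizon problems with their linear programming relaxations. Such comparisons often lead to a short list of possible rates, and one might hope that a sufficiently slowly growing error must be bounded. Our examples exclude every criterion of this kind whose threshold has a primitive recursive inverse.

A second motivation is the exploration problem in [10], where the best expected time to collect $k$ observations of every state is $\eta k+o(k)$. We show that when several states may share a label, and $k$ observations of every label are required, the remainder can be $\lambda_d(k)+O(1)$.

Earlier work on rates for controlled empirical measures includes Altman and Zeitouni [2] and, for a single state, Shimkin [14]. Mannor and Perchet [9] studied the rates $1/t$ and $1/\sqrt t$ in approachability. Courcoubetis and Weber [6] showed that the optimal waste in stochastic bin packing is bounded, of square-root order, or linear. Schedules with about $\log\log t$ stages appear in Cesa-Bianchi et al. [5], Bumpensanti and Wang [4], and Simchi-Levi et al. [15]; the first level of our construction uses the same repeated square root.

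Nested counters are a classical source of Ackermannian growth in vector addition systems (Mayr and Meyer [11], Kučera et al. [7]). The recursion that passes from one inverse level to the next is familiar from data structures (Tarjan [16], Seidel and Sharir [13]). The condition in §3, that noise lie in the span of the available drifts, resembles one used by Ajdarów [1] for termination times. We are not aware of earlier examples of these rates for the problem studied here.

Section 2 sets up the problem, and §3 treats general MDPs. In §4, we define the examples and give a policy for them. In §5, we prove the matching lower bound. Section 6 concerns exploration, and §7 lists open questions. Four lemmas are proved in the appendix.

## 2. Problem definition.

An MDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$, and transition probabilities $P(s'\mid s,a)$. Policies may be randomized and history dependent. The MDP is *weakly communicating* if some set of states is mutually accessible under suitable policies and all other states are transient under every policy. It is *communicating* if there are no such other states. It is *unichain* if every deterministic stationary policy has a single recurrent class (Puterman [12]).

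A transition $(s,a,s')$ earns a deterministic reward $r(s,a,s')\in\mathbb R^k$, whose mean given $(s,a)$ is $\bar r(s,a)$. Let $X$ be the set of probability vectors $x$ on $\mathcal S\times\mathcal A$ that satisfy

$$\sum_{s,a}x(s,a)P(s'\mid s,a)=\sum_ax(s',a),\qquad\forall\,s'.$$

The feasible targets form the polytope $M=\{\sum_{s,a}x(s,a)\bar r(s,a):x\in X\}$. For $m\in M$, let

$$D_t=\Big|\sum_{\tau=1}^t\big(r(s_\tau,a_\tau,s_{\tau+1})-m\big)\Big|=t|\widehat m_t-m|.$$

We write $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that depend only on the MDP and the target, and may change from line to line.

We call a function $b(t)\ge0$ an *admissible offset* if there are $c_0,c_1>0$ such that, for every $t\ge1$ and every initial state, some policy (which may depend on $t$) satisfies

$$\mathbf P(D_t\ge b(t)+x)\le c_0e^{-c_1x},\qquad\forall\,x\ge0.\tag{2}$$

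Taking $c_0\ge1$, this says that $\mathbf P(|\widehat m_t-m|\ge\varepsilon)\le c_0e^{c_1b(t)}e^{-c_1\varepsilon t}$ for all $\varepsilon>0$. By integration and Markov's inequality, $b$ is admissible if and only if, for some $\theta>0$ and $C$, such policies achieve

$$\mathbb E[e^{\theta D_t}]\le Ce^{\theta b(t)}.\tag{3}$$

Let $f^{(j)}$ denote the $j$-fold iterate of $f$. Define

$$A_1(j)=2^j,\qquad A_{d+1}(j)=A_d^{(j)}(1),\qquad\lambda_d(n)=\min\{j\ge0:A_d(j)\ge n\}.$$

Thus $\lambda_1=\lceil\log_2\rceil$, $\lambda_2=\log^*$, and $\lambda_3=\log^{**}$. We have $A_{d+1}\ge A_d$ and $A_d(j+1)\ge2A_d(j)$. Every primitive recursive function is eventually dominated by some $A_d$.

## 3. The range of admissible offsets.

In this section, we show that a sublinear offset, when one exists, can be taken logarithmic. Let $\mathbf 1_s$ be the unit vector of state $s$. For a pair $(s,a)$, define the random vector

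$$Y(s,a)=\big(r(s,a,s')-m,\ \mathbf 1_{s'}-\mathbf 1_s\big),\qquad s'\sim P(\cdot\mid s,a),$$

and let $\bar y(s,a)$ be its mean. Call a nonempty set $B$ of pairs *self-correcting* if the convex cone generated by $\{\bar y(s,a):(s,a)\in B\}$ is a linear subspace $L$ that contains every possible value of $Y(s,a)$, for $(s,a)\in B$.

For such a set, $-\sum_B\bar y$ lies in the cone. Hence there is a probability vector $x$, positive exactly on $B$, with $\sum x\bar y=0$. Equivalently, $x$ belongs to $X$ and has mean reward $m$.

**THEOREM 3.1.** *Suppose that the MDP is weakly communicating and that $m\in M$.*

(a) *If there is no self-correcting set, every admissible offset satisfies $\liminf_t b(t)/t>0$.*

(b) *If there is one, then $C\log t$ is admissible for some $C$. If the MDP is also unichain, then $0$ is admissible.*

PROOF. Part (a) rests on the following lemma, whose proof is a form of facial reduction (Borwein and Wolkowicz [3]).

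**LEMMA 3.1.** *If there is no self-correcting set, there are arbitrarily small vectors $v$ such that $\mathbb E[e^{v^\top Y(s,a)}]>1$ for all $(s,a)$.*

Suppose that (3) holds. Choose such a $v$ with $\|v\|_\infty\le\theta$, and let $e^\kappa>1$ be the least of these expectations. The sum of the vectors $Y$ along a trajectory has $\ell_1$ norm at most $D_t+2$. Successive conditioning gives $\mathbb E[e^{\theta(D_t+2)}]\ge e^{\kappa t}$ under every policy, which proves (a).

For (b), let $B$ be self-correcting and put $L_0=\{v:(v,0)\in L\}$. We interleave recurrent classes as in [10], but adjust the drift from one block of time to the next.

**LEMMA 3.2.** *There is $\delta>0$ such that, for every $n\ge1$ and every $v\in L_0$ with $\|v\|\le\delta$, there is an $n$-step policy, called a block, with the following properties.*

(a) *From every initial state, the sum of $r-m$ over the block equals $nv+\zeta$, where $\mathbf P(\|\zeta\|\ge y)\le Ce^{-cy^2/n}$ for all $y\ge0$.*

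(b) *If $J$ blocks are run in succession, with adaptively chosen $v$, the number $N$ of steps that use pairs outside $B$ satisfies $\mathbb E[e^{cN}]\le C^J$. In the unichain case, $\mathbb E[e^{cN}]\le C$.*

Use $J=\lfloor\log_2t\rfloor+1$ blocks, of lengths $t_j=\lfloor t/2^{j-1}\rfloor-\lfloor t/2^j\rfloor$. These lengths sum to $t$ and satisfy $t_J=1$, $t_j\ge2^{J-j-1}$, and $t_j\le3t_{j+1}$ for $j<J$. Let $p_j$ be the orthogonal projection on $L_0$ of the sum of $r-m$ over the first $j$ blocks. In block $j$, choose

$$v=-\frac{p_{j-1}}{\max\{t_j,\|p_{j-1}\|/\delta\}}.$$

Then $\|p_j\|\le(\|p_{j-1}\|-\delta t_j)^++\|\zeta_j\|$. Since $t_j\ge t_{j-1}/3$, induction gives

$$(\|p_J\|-\delta/3)^+\le\sum_{j=1}^J(\|\zeta_j\|-\delta t_j/3)^+.$$

By Lemma 3.2(a), the $j$th summand exceeds $y\ge0$ with conditional probability at most $Ce^{-ct_j-cy}$. For a small fixed $\theta$, its conditional exponential moment is therefore at most $1+Ce^{-ct_j}$. The product of these numbers is bounded, so $\mathbb E[e^{\theta\|p_J\|}]\le C$.

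Every step that uses a pair in $B$ contributes a vector $Y\in L$. Thus, if $u$ is the total sum of $r-m$, the vector $(u,0)$ is within distance $C(N+1)$ of $L$. The seminorms $\operatorname{dist}((u,0),L)$ and $\operatorname{dist}(u,L_0)$ have the same kernel and hence are equivalent. It follows that $D_t\le C(\|p_J\|+N+1)$.

By Lemma 3.2(b) and the Cauchy–Schwarz inequality, $\mathbb E[e^{cD_t}]\le Ct^C$ in general, and $\mathbb E[e^{cD_t}]\le C$ in the unichain case. Now apply (3). □

REMARK 3.1. Let the reward be the indicator vector of the transition $(s,a,s')$, so that the target is a state-action-state frequency vector $q$. Then either every admissible offset is at least of linear order, or $0$ is admissible.

Indeed, suppose that $B$ is self-correcting. The functionals $u\mapsto u(s,a,s')-P(s'\mid s,a)\sum_{s''}u(s,a,s'')$ vanish on $q$ and on all mean rewards, and hence on the reward components of $L$. This forces every pair in $B$ to have a deterministic transition. Since $q$ is supported on $B$, it is a mixture of finitely many deterministic cycles. Following each cycle for its share of the horizon leaves only a bounded rounding error and a bounded number of passage times, each with an exponential tail.

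The logarithm in Theorem 3.1 cannot be improved.

EXAMPLE 3.1. The state is $(i,\xi)\in\{1,2\}\times\{-1,1\}$. We call $i$ the room. At every step, a fresh uniform sign $\xi'$ replaces $\xi$. An action $a\in\{-1,1\}$ preserves the room and earns $(a,\xi',1,0)$ in room 1 and $(\xi',a,-1,0)$ in room 2. A third action switches rooms and earns $(0,0,0,1)$. The target is $0$.

**PROPOSITION 3.1.** *In Example 3.1, $C\log t$ is admissible for some $C$, and every admissible offset satisfies $\liminf_t b(t)/\log t>0$.*

PROOF. The mean vectors of the eight nonswitching pairs sum to zero, so they generate a subspace. Their differences include nonzero multiples of the first two coordinate vectors, and the difference of the two state vectors in either room. These span all the fluctuations $Y-\bar y$. The eight pairs are therefore self-correcting, and Theorem 3.1 gives the first claim.

Fix a policy and $\theta>0$. Put $\kappa=\log\cosh\theta\in(0,\theta)$ and $\rho=\kappa/(2\theta)$. Let $Z(\tau)$ be the cumulative reward. Let $\sigma$ be the first $\tau\le t-\sqrt t$ with $|Z_3(\tau)|\ge(1-\rho)(t-\tau)$, if there is one.

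Suppose that $\sigma$ exists and $Z_3(\sigma)>0$. Choose a sign $\epsilon$ with $\epsilon Z_1(\sigma)\ge0$. Each later step multiplies $\exp(\theta(\epsilon Z_1+Z_3))$ by a factor whose conditional mean is at least $e^{\kappa-\theta}$. With $n=t-\sigma$, we obtain

$$\mathbb E[e^{\theta D_t}\mid\text{history to }\sigma]\ge e^{\theta(1-\rho)n+(\kappa-\theta)n}\ge e^{\kappa\sqrt t/2}.$$

If $Z_3(\sigma)<0$, use $Z_2$ and $-Z_3$ in the same way.

Suppose that $\sigma$ does not exist. If there is no switch between times $t-n$ and $t-n'$, where $t\ge n>n'\ge\sqrt t$, then $n-n'<(1-\rho)(n+n')$, and so $n<2n'/\rho$. With $K=\lceil2/\rho\rceil$, a switch must therefore occur between $t-K^{j+1}$ and $t-K^j$ whenever $\sqrt t\le K^j\le t/K$. Hence $D_t\ge\frac12\log_Kt-2$.

Together, the two cases show that $\mathbb E[e^{\theta D_t}]$ is at least a positive power of $t$ for large $t$, uniformly over policies. The claim follows from (3). □

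## 4. Attaining the levels of the hierarchy.

Fix $d\ge2$. Put $w_2=2$ and $w_i=1$ for $i\ge3$. Let $\mathcal U=\{\pm e_1,\pm e_2,\pm e_3\}\subset\mathbb Z^3$.

The MDP $\mathcal M_d$ has states $(i,\xi)\in\{0,\dots,d\}\times\mathcal U$, and we again call $i$ the room. At every step, $\xi$ is replaced by a fresh uniform element $\xi'$ of $\mathcal U$. The reward has $d+1$ blocks in $\mathbb Z^3$, called *counters* $0,\dots,d$, and one scalar coordinate, called the *toll*. The actions are as follows; all unlisted reward entries are zero.

| Room | Action | Next room | Reward |
|---|---|---|---|
| $0$ | move $u\in\mathcal U$ | $0$ | $u$ to counter $0$; $\xi'$ to counter $1$ |
| $i\ge1$ | move $u\in\mathcal U$ | $i$ | $u$ to counter $i$; $\xi'$ to counter $0$ |
| $0$ | door $j$, $1\le j<d$ | $j$ | $\xi'$ to counter $j+1$ |
| $0$ | door $d$ | $d$ | $w_d$ to the toll |
| $i\ge1$ | any door | $0$ | none |
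| any | wait | unchanged | none |

This MDP is communicating. The target $m$ equals $-e_1/2$ in counter $0$ and is zero elsewhere. It is feasible: stay in room $0$, and choose between waiting and the move $-e_1$ with equal probabilities.

We call a random increment $\xi'$ a *kick*. A *level-0 step* is a move in room $0$. For $i\ge1$, a *level-$i$ step* is an entry into room $i$. Thus, a level-$i$ step kicks counter $i+1$ if $i<d$, and pays the toll if $i=d$.

Given the horizon $t$, let $z_i$ be the cumulative reward in counter $i$, except that $z_0$ is started at $\lfloor t/2\rfloor e_1$. Define the *loads* $n_i=|z_0|+\dots+|z_i|$. At time $t$,

$$|D_t-(n_d+\text{total toll})|\le1/2.\tag{4}$$

The successive kicks to a counter form a simple random walk $W$ on $\mathbb Z^3$, because each action is chosen before its kick is drawn. If there are only finitely many kicks, we extend the walk independently. Writing $|W_l|$ as a maximum over eight sign vectors gives

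$$\mathbb E[e^{a|W_l|}]\le8e^{a^2l/2},\qquad\forall\,a\ge0.\tag{5}$$

It is convenient to set $F_1(j)=2^{2^j}$ and $F_i=A_i$ for $i\ge2$. The definitions give

$$F_{i-1}^{(j)}(A_i(h))=A_i(h+w_ij)\quad(i\ge2),\qquad F_i(j+1)\ge F_i(j)^2\quad(i\ge1).\tag{6}$$

For the inequality when $i\ge2$, note that $A_i(j+1)\ge2^{A_i(j)}$, and that $2^n\ge n^2$ when $n$ is a power of two. For real $x\ge0$, let $\beta_i(x)=\min\{j\ge0:F_i(j)\ge x\}$.

**THEOREM 4.1.** *For every $d\ge2$, the offset $\lambda_d$ is admissible for $\mathcal M_d$ and the target $m$.*

PROOF. We define procedures $\mathcal P_0,\dots,\mathcal P_d$. Each $\mathcal P_i$ starts and ends in room $0$, uses only rooms $0,\dots,i$, and stops with $n_i\le K_i$, where $K_i$ is a constant.

The procedure $\mathcal P_0$ brings $z_0$ to zero in $|z_0|$ moves, and $K_0=0$. For $i\ge1$, the procedure $\mathcal P_i$ repeats the following *round* for as long as $n_i>K_i$.

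1. Run $\mathcal P_{i-1}$.
2. Enter room $i$.
3. Bring $z_i$ to zero in $|z_i|$ moves.
4. Return to room $0$.

The number $N_i$ of rounds is also the number of level-$i$ steps. After the first round, $z_i$ holds only the kicks produced in step 1, and clearing it produces kicks to $z_0$. A round therefore replaces the load by roughly the fourth root of $N_{i-1}$. This leads to about $\log\log n$ rounds at level 1, about $\log^*n$ at level 2, and so on. The next two lemmas make this precise.

**LEMMA 4.1.** *There are constants $K_i$, $C_i$, and $\theta_i>0$ such that, from any counter values with $n_i=n$, the duration $T$ of $\mathcal P_i$ satisfies $\mathbb E[e^{\theta_iT}]\le e^{\theta_iC_in}$. For $i\ge1$, a round that starts with load $n>K_i$ ends with expected load at most $n/2$.*

**LEMMA 4.2.** *Let $h_1=\beta_1$, and let $h_i=\lceil\lambda_i/w_i\rceil$ for $i\ge2$. If $\mathcal P_i$ starts with $n_i\le n$, where $i\ge1$ and $n\ge1$, then*

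$$\mathbf P(N_i>h_i(n)+1+l)\le C2^{-l},\qquad l=0,1,\dots.$$

The policy goes to room $0$ if necessary, runs $\mathcal P_0$, runs $\mathcal P_d$, and then waits. For the analysis, we let it continue past time $t$.

The initial run of $\mathcal P_0$ takes $\lfloor t/2\rfloor$ steps and leaves $n_d=|W_{\lfloor t/2\rfloor}|\le t$. Let $T$ be the duration of $\mathcal P_d$. By Jensen's inequality, the moment bound in Lemma 4.1 holds for every $\theta\in(0,\theta_d]$. Together with (5), it gives

$$\mathbf P(T>t/2-1)\le8\exp\big(\theta^2C_d^2t/4-\theta(t/2-1)\big).$$

For a small fixed $\theta$, this is at most $Ce^{-ct}$.

Outside this event, $\mathcal P_d$ finishes by time $t$, and (4) gives $D_t\le w_dN_d+K_d+1/2$. By Lemma 4.2, $w_dN_d$ exceeds $\lambda_d(t)+x$ with probability at most $Ce^{-cx}$. Finally, $D_t\le3t$ always holds, so only $x\le3t$ matters. In that range, $Ce^{-ct}\le Ce^{-cx/3}$. This proves (2). □

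## 5. A lower bound under every policy.

We now show that no other order of operations saves more than a constant. A policy might, for instance, make extra moves in the hope that the kicks will cancel an error for free. The counters are three-dimensional so that transience defeats this.

**THEOREM 5.1.** *For every $d\ge2$, there is $c_0$ such that, in $\mathcal M_d$, for every $t\ge1$, every initial state, and every policy,*

$$\mathbf P(D_t\le\lambda_d(t)-x)\le c_02^{-x},\qquad\forall\,x\ge0.$$

PROOF. We use the standard bound $\sup_y\mathbf P(W_l=y)\le Cl^{-3/2}$ (Lawler and Limic [8]). Summing it over a ball and over $l\ge R^{10}$ gives, for all $z\in\mathbb Z^3$ and all integers $R\ge1$,

$$\mathbf P\big(|z+W_l|\le R\text{ for some }l\ge R^{10}\big)\le C/R^2.\tag{7}$$

An *$i$-policy* is a policy, run forever, that starts and stays in rooms $0,\dots,i$. We allow arbitrary initial counter values. Put $\Phi_0(R)=2R$, and put $\Phi_i(R)=F_i(R^2)$ for $i\ge1$. We prove the following statement by induction on $i$.

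> **(H$_i$)** For all sufficiently large integers $R$, if $n_i>\Phi_i(R)$ initially, then under every $i$-policy the probability of having $n_i\le R$ at a time when fewer than $R$ level-$i$ steps have been made is at most $1/R$.

The statement (H$_0$) holds because, in room $0$, only level-0 steps change $n_0$, and each changes it by one. For the induction step, fix $i\ge1$ and define

$$H(R)=\Phi_{i-1}(R^{10})+2R^{10},\qquad G(R)=4H(R)^{10}.$$

**LEMMA 5.1.** *Assume* (H$_{i-1}$). *For all sufficiently large integers $R$ and all $j\ge0$, if $n_i>G^{(j+1)}(R)$ initially, then under every $i$-policy the probability of having $n_i\le R$ at a time when at most $j$ level-$i$ steps have been made is at most $1/R$.*

PROOF. The level-$i$ steps divide time into *epochs*. An epoch consists of a stay in room $i$ followed by a stay in the lower rooms, either of which may be absent. Steps into and out of room $i$ do not change $n_i$. Condition on the history at the start of an epoch, and suppose that $n_i>G(R)$ at that time. Write $H=H(R)$.

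In room $i$, each move changes $n_i$ by at most 2, so reaching $n_i\le H$ requires at least $H^{10}$ moves. Each move kicks $z_0$, and nothing else changes $z_0$ during this stay. By (7), the probability of reaching $n_i\le H$ is at most $C/H^2\le C/R^2$.

Suppose next that the stay in the lower rooms begins with $n_i>H$. During this stay, $z_i$ changes only through the kicks of level-$(i-1)$ steps. Put $N=R^{10}$. There are two cases.

- If $|z_i|>2N$ at the start of the stay, then $n_i\le R$ is impossible before $N$ such kicks.
- Otherwise, $n_{i-1}>\Phi_{i-1}(N)$. Apply (H$_{i-1}$) to the policy that imitates this stay and then waits forever. It shows that the probability of having $n_i\le R$ before $N$ kicks is at most $1/N$.

In both cases, (7) bounds by $C/R^2$ the probability that $|z_i|\le R$ at a time in the stay when $N$ or more kicks have occurred.

Thus, for large $R$, an epoch that starts with $n_i>G(R)$ keeps $n_i>R$ throughout, except with conditional probability at most $1/(2R)$.

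Let $R_l=G^{(l)}(R)$, so that $R_l\ge2^lR$. Apply the preceding conclusion to the first $j+1$ epochs, with thresholds $R_j,R_{j-1},\dots,R_0$. The total failure probability is at most $\sum_l1/(2R_l)\le1/R$. □

Taking $j=R-1$, we see that (H$_i$) follows once $G^{(R)}(R)\le F_i(R^2)$ for large $R$.

For $i=1$, we have $G(R)\le R^{101}$ for large $R$. Hence $G^{(R)}(R)\le R^{101^R}\le F_1(R^2)$.

For $i\ge2$, write $F=F_{i-1}$. Then $H(R)\le3F(R^{20})$, and (6) gives, for large $R$,

$$G(R)^{21}\le F(R^{20})^{256}\le F(R^{20}+8)\le F(R^{21}).$$

Iterating, we obtain

$$G^{(j)}(R)\le F_{i-1}^{(j)}(R^{21}),\qquad\forall\,j\ge0.\tag{8}$$

Since $R^{21}\le A_i(R)$ for large $R$, Equations (6) and (8) give $G^{(R)}(R)\le A_i(R+w_iR)\le F_i(R^2)$. This completes the induction.

We now take $i=d$ and write $\lambda=\lambda_d(t)$. Every policy, extended by waiting after time $t$, is a $d$-policy. By enlarging $c_0$, we may assume that $x$ exceeds a large constant. We may also assume that $\lambda\ge x$. Since $t>A_d(\lambda-1)$, the initial load satisfies

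$$n_d=\lfloor t/2\rfloor\ge A_d(\lambda-2)>A_d(\lambda-3).$$

Fix $j$ and put $y=\lambda-w_dj$. Consider the event that exactly $j$ level-$d$ steps are made by time $t$ and that $D_t\le\lambda-x$. This event is empty unless $y\ge x$. By (4), it implies that the final load is at most $y+1/2\le2^y$.

For large $y$, we have $2^{21y}\le A_2(y-5)\le A_d(y-5)$. Equations (6) and (8) then give

$$G^{(j+1)}(2^y)\le A_d\big(y-5+w_d(j+1)\big)\le A_d(\lambda-3).$$

By Lemma 5.1, the event has probability at most $2^{-y}$. Summing over the integers $y\ge x$ gives $2^{1-x}$. □

**COROLLARY 5.1.** *In $\mathcal M_d$, from every initial state,*

$$\inf_\pi\mathbb E^\pi\big[|\widehat m_t-m|\big]=\frac{\lambda_d(t)+O(1)}{t}.$$

*An offset $b$ is admissible if and only if $\lambda_d-b$ is bounded above.*

PROOF. The first claim follows by integrating the tails in Theorems 4.1 and 5.1.

Suppose that $b$ is admissible. For a large fixed $x$, the events $\{D_t<b(t)+x\}$ and $\{D_t>\lambda_d(t)-x\}$ both have probability above $1/2$ under the policy in (2). Hence $b(t)>\lambda_d(t)-2x$. The converse follows from Theorem 4.1 by enlarging $c_0$. □

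REMARK 5.1. The additive precision refers to the $\ell_1$ norm. In any other norm, the optimal expected error is $\Theta(\lambda_d(t)/t)$.

## 6. The remainder in the exploration time.

Suppose that every state carries a label, and that several states may share one. Let $T_k$ be the number of state visits made until every label has been seen at least $k$ times.

**THEOREM 6.1.** *For every $d\ge2$, there are a finite communicating MDP with $\eta=6d+7$ labels, an initial state, and constants $c_0,c_1>0$ with the following properties for every $k\ge1$.*

(a) *Some policy satisfies $\mathbf P(T_k\ge\eta k+\lambda_d(k)+x)\le c_0e^{-c_1x}$ for all $x\ge0$.*

(b) *Every policy satisfies $\mathbf P(T_k\le\eta k+\lambda_d(k)-x)\le c_0e^{-c_1x}$ for all $x\ge0$.*

*In particular, $\inf_\pi\mathbb E^\pi[T_k]=\eta k+\lambda_d(k)+O(1)$.*

PROOF. Use one label $0$, and two labels $j^+$ and $j^-$ for each of the $3(d+1)$ scalar counter coordinates $j$ of $\mathcal M_d$. Give the states of $\mathcal M_d$ label $0$, and start at one of them.

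Replace each transition $(s,a,s')$ of positive probability by a path that begins at $s$ and passes through new states. Action $a$ selects this path with probability $P(s'\mid s,a)$, and the path then leads to $s'$ regardless of the actions taken. With $\rho=r(s,a,s')-m$, let the path contain $3\pm2\rho_j$ states labeled $j^\pm$ and $3+\rho_{\rm toll}$ states labeled $0$, counting $s$ but not $s'$. These numbers are nonnegative integers.

Let $Z_j$ be the sum of $\rho_j$ over the first $t$ paths. After these paths, label $j^\pm$ has been seen $3t\pm2Z_j$ times, and label $0$ has been seen $3t+\text{toll}$ times. The elapsed time is $3\eta t+\text{toll}$.

We may assume that $k\ge4$. Take $t=\lceil k/3\rceil-1$, so that $k-3\le3t<k$ and $0\le\lambda_d(k)-\lambda_d(t)\le3$.

Every path shows $j^+$ and $j^-$ six times in total, so at least $t$ paths are complete at time $T_k$. The quantity $T_k-\eta k$ is the sum, over labels, of the number of observations in excess of $k$. All these excesses are nonnegative. Keeping only label $0$ and the more frequent label of each pair after $t$ paths gives

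$$T_k-\eta k\ge\text{toll}+2\sum_j|Z_j|-C\ge D_t-C.$$

Part (b) follows from Theorem 5.1.

For (a), use the policy of Theorem 4.1 for $t$ paths, and then wait. A waiting path shows every label at least twice. Except with probability $Ce^{-ct}$, we have $\sum_j|Z_j|\le K_d+1/2$ after $t$ paths. A bounded number of waiting paths then suffices, and $T_k\le\eta k+D_t+C$. In all cases, $T_k\le Ck$. The claim follows as in the proof of Theorem 4.1. □

## 7. Conclusions and future directions.

For deterministic rewards and a known horizon, we have described how far the bounds of [10] can be improved toward an exponent linear in $\varepsilon$. If any sublinear offset is admissible, then a logarithmic one is, and the logarithm is sharp. In the unichain case, no offset is then needed. Under weak communication, each of $\log^*t,\log^{**}t,\dots$ occurs as the optimal error, up to an additive constant.

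Three questions remain. First, we have not shown that the hierarchy reaches the bottom of the possible rates. We conjecture that if $0$ is not admissible, then for some $d$ every admissible offset exceeds $\lambda_d(t)$ infinitely often. Second, our reward dimension grows with $d$, and we do not know which levels occur in a fixed dimension. Third, Theorem 6.1 uses shared labels, and does not determine the possible remainders when each state has its own.

## Appendix

PROOF OF LEMMA 3.1. Let $B$ be a nonempty set of pairs. We claim that some $u$ satisfies $u^\top\bar y\ge0$ on $B$, while $u^\top Y(s,a)$ is not almost surely zero for at least one pair in $B$. Otherwise, the dual of the cone generated by the means would be orthogonal to all possible values of $Y$ on $B$. By Farkas' lemma, the cone would equal the span of those values, and $B$ would be self-correcting.

We show by induction on $|B|$ that arbitrarily small vectors $v$ satisfy $\mathbb E[e^{v^\top Y}]>1$ on $B$. The empty set is trivial. For nonempty $B$, take $u$ as above, scaled to be as small as desired. Let $B'\subsetneq B$ consist of the pairs with $u^\top Y=0$ almost surely. On $B\setminus B'$,

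$$\mathbb E[e^{u^\top Y}]>1+u^\top\bar y\ge1.$$

By induction, choose $v'$ that works for $B'$ and is so small that these strict inequalities persist for $u+v'$. Then $v=u+v'$ works for $B$. □

PROOF OF LEMMA 3.2. Let $x$ be the probability vector associated with $B$ in §3. By the balance equations, the states that appear in $B$ split into closed irreducible classes $\mathcal S_1,\dots,\mathcal S_l$ under the actions in $B$. Each class contains a recurrent class of one deterministic stationary policy that selects from $B$. Hence $l=1$ in the unichain case.

Choose a linear map $v\mapsto\Delta_v\in\mathbb R^B$ on $L_0$ such that $\sum\Delta_v\bar y=(v,0)$. By subtracting a multiple of $x$, we can arrange that $\sum\Delta_v=0$. For small $\delta$ and $\|v\|\le\delta$, the vector $x_v=x+\Delta_v$ satisfies $x_v\ge x/2$, belongs to $X$, and has mean reward $m+v$. Let $\alpha_i$ be its mass on $\mathcal S_i$.

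Let $\pi_{v,i}$ choose actions in proportion to $x_v(s,\cdot)$ at states of $\mathcal S_i$, and uniformly elsewhere. By weak communication, $\mathcal S_i$ is its only recurrent class. Its average reward $g_i$ satisfies $\sum_i\alpha_ig_i=m+v$. The block runs $\pi_{v,1},\dots,\pi_{v,l}$ in turn, for integer durations that sum to $n$ and are within one of $\alpha_1n,\dots,\alpha_ln$.

The Poisson equation of $\pi_{v,i}$ has a unique solution that vanishes at a fixed state. This solution is continuous in $v$, and hence bounded on $\|v\|\le\delta$. Therefore, $\zeta$ is the sum of a uniformly bounded term and a martingale with $n$ uniformly bounded increments. The Azuma–Hoeffding inequality, applied to each coordinate, gives (a).

Under $\pi_{v,i}$, pairs outside $B$ are used only before $\mathcal S_i$ is entered. The entrance time has a bounded exponential moment, uniformly in $v$ and the initial state. There are at most $lJ$ entrance periods, which gives $\mathbb E[e^{cN}]\le C^J$. If $l=1$, the policy outside $\mathcal S_1$ is the same in all blocks and $\mathcal S_1$ is never left, so there is only one entrance period. □

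PROOF OF LEMMA 4.1. For $i=0$, take $C_0=\theta_0=1$. For $i\ge1$, put $C_i=6C_{i-1}+6$, and consider a round that starts with load $n$.

Let $T'$ be the duration of step 1, and let $\ell$ be the value of $|z_i|$ on entering room $i$. Then $\ell\le n+T'$, and the round lasts $\Theta=T'+\ell+2$ steps. If $W$ is the walk of kicks in step 3, the final load satisfies

$$n'\le K_{i-1}+|W_\ell|\le K_{i-1}+\ell.\tag{9}$$

Let $\Gamma=\sup_{l\ge0}(C_i|W_l|-l)$. By (5) and the Chernoff bound, for $x>0$,

$$\mathbf P(\Gamma>x)\le\sum_{l\ge1}8\exp\Big(-\frac{(l+x)^2}{2C_i^2l}\Big)\le Ce^{-x/C_i^2}.$$

Choose $\theta_i\le\theta_{i-1}/6$ such that $\mathbb E[e^{2\theta_i\Gamma}]<\infty$. From (9),

$$\Theta+C_in'\le3T'+2n+\Gamma+2+C_iK_{i-1}.$$

The Cauchy–Schwarz inequality and the induction hypothesis give

$$\mathbb E[e^{\theta_i(\Theta+C_in')}]\le\exp\big(\theta_i((3C_{i-1}+2)n+K)\big),$$

where $K>0$ does not depend on $n$. Set $K_i=K$. For $n>K_i$, the right-hand side is at most $e^{\theta_iC_in/2}$.

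Jensen's inequality now gives $\mathbb E[n']\le n/2$, so the procedure terminates almost surely. Moreover, $\exp(\theta_i(\text{elapsed time}+C_in_i))$, observed at the ends of rounds, is a supermartingale. Fatou's lemma gives the bound on $T$. □

PROOF OF LEMMA 4.2. Let $V_p$ be the load $n_i$ at the start of round $p+1$ if that round takes place, and let $V_p=0$ otherwise. Put $a_p=\mathbb E[V_p]$. Then $a_0\le n$ and $\mathbf P(N_i>p)\le a_p$. Lemma 4.1 gives $a_{p+1}\le a_p/2$. It therefore suffices to prove that $a_{1+h_i(n)}\le C$.

For $p\ge1$, round $p+1$ starts with $z_i=0$. During step 1, $z_i$ is a martingale whose increments are the unit kicks of the level-$(i-1)$ steps. If $N'$ is the number of these steps, then, conditionally on the start of the round,

$$\mathbb E[\ell]\le\sqrt{3\,\mathbb E[\|z_i\|^2]}\le\sqrt{3\,\mathbb E[N']},\tag{10}$$

where $z_i$ is evaluated at the end of step 1.

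For $i=1$, we have $N'\le V_p$ and $K_0=0$. Equations (9) and (10) give $a_{p+1}\le\sqrt{3a_p}$. Thus $a_{1+j}\le3n^{2^{-j}}$, which is at most 6 when $j=\beta_1(n)$.

For $i\ge2$, write $F=F_{i-1}$ and $\beta=\beta_{i-1}$. Since $h_{i-1}\le\beta$, the induction hypothesis bounds the conditional mean of $N'$ by $\beta(V_p)+C$.

The piecewise linear function through $(0,0)$ and the points $(F(j),j+1)$ lies between $\beta$ and $\beta+1$. It is concave because $F(j+1)\ge2F(j)$. Jensen's inequality therefore gives $\mathbb E[\beta(V_p)]\le\beta(a_p)+1$. Using (9) and (10), we obtain, for $p\ge1$ and a fixed constant $C'\ge1$,

$$a_{p+1}\le K_{i-1}+\sqrt{3(\beta(a_p)+C)}\le\max\{\beta(a_p),C'\}.$$

Let $h=h_i(n)$. By (6), $a_1\le n\le A_i(w_ih)=F^{(h)}(1)$. Since $a_p$ is nonincreasing and $\beta(F(j))=j$, induction on $l$ gives

$$a_{1+l}\le\max\{F^{(h-l)}(1),C'\},\qquad0\le l\le h.$$

Taking $l=h$ completes the proof. □

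## References

[1] Ajdarów, M. 2026. Polynomial VASS MDPs. arXiv:2611.04082.

[2] Altman, E., O. Zeitouni. 1994. Rate of convergence of empirical measures and costs in controlled Markov chains and transient optimality. *Math. Oper. Res.* **19**(4) 955–974.

[3] Borwein, J. M., H. Wolkowicz. 1981. Regularizing the abstract convex program. *J. Math. Anal. Appl.* **83** 495–530.

[4] Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* **66**(7) 2993–3009.

[5] Cesa-Bianchi, N., O. Dekel, O. Shamir. 2013. Online learning with switching costs and other adaptive adversaries. *Adv. Neural Inform. Processing Systems* **26**.

[6] Courcoubetis, C., R. Weber. 1990. Stability of on-line bin packing with random arrivals and long-run-average constraints. *Probab. Engrg. Inform. Sci.* **4** 447–460.

[7] Kučera, A., J. Leroux, D. Velan. 2020. Efficient analysis of VASS termination complexity. *Proc. 35th ACM/IEEE Sympos. Logic in Computer Science*.

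[8] Lawler, G. F., V. Limic. 2010. *Random Walk: A Modern Introduction*. Cambridge University Press, Cambridge, UK.

[9] Mannor, S., V. Perchet. 2013. Approachability, fast and slow. *Proc. 26th Conf. Learning Theory*.

[10] Mannor, S., J. N. Tsitsiklis. 2005. On the empirical state-action frequencies in Markov decision processes under general policies. *Math. Oper. Res.* **30**(3) 545–561.

[11] Mayr, E. W., A. R. Meyer. 1981. The complexity of the finite containment problem for Petri nets. *J. ACM* **28**(3) 561–576.

[12] Puterman, M. 1994. *Markov Decision Processes*. Wiley-Interscience, New York.

[13] Seidel, R., M. Sharir. 2005. Top-down analysis of path compression. *SIAM J. Comput.* **34**(3) 515–525.

[14] Shimkin, N. 1993. Extremal large deviations in controlled I.I.D. processes with applications to hypothesis testing. *Adv. Appl. Probab.* **25** 875–894.

[15] Simchi-Levi, D., Y. Xu, J. Zhao. 2019. Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.

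[16] Tarjan, R. E. 1975. Efficiency of a good but not linear set union algorithm. *J. ACM* **22**(2) 215–225.
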